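\documentclass{amsart}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[A Wiener test for $L$-statistics]
{A Wiener Test for the Strong Law for $L$-statistics Concentrated at a Quantile}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We find a necessary and sufficient integral test for the almost sure
convergence of an arbitrary Borel function of a central sample quantile. The
data are stationary and $\varphi$-mixing with $\sum\varphi^\theta(2^n)<\infty$
for some $\theta<1$. Sufficiency does not require stationarity and extends to
$L$-statistics whose weights have bounded total mass and lie within
$O(\sqrt n)$ ranks of the quantile. For nonstationary data it can fail at
every rate with $\sum\varphi(2^n)=\infty$. For stationary data as above, the
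composition of $H$ with the uniform empirical quantile function converges to
$H$ almost everywhere for every $H$ in the Sobolev space $W^{s,p}$ if and only
if $sp\ge1/2$.
\end{abstract}

\maketitle

\section{Introduction}
Consider random variables $X_1,X_2,\dots$, each with distribution function
$F$. Write $X_{n:1}\le\ldots\le X_{n:n}$ for the first $n$ of them in
increasing order, and form the $L$-statistic
\begin{equation}\label{L}
L_n=\frac1n\sum_{i=1}^nc_{ni}h(X_{n:i})
\end{equation}
with nonrandom {\it weights} $c_{ni}$ and a Borel {\it kernel} $h$, which need
not be monotone.

Baklanov \cite{bakl} obtained the strong law of large numbers (SLLN) for
\eqref{L} for stationary ergodic data, and for identically distributed
$\varphi$-mixing data with $\sum\varphi^{1/2}(2^n)<\infty$. His proof rests on
the random function $t\mapsto h(X_{n:\lceil nt\rceil})$. With probability one
it tends to $H=h\circ F^{-1}$ uniformly if $H$ is continuous on $[0,1]$, and
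in $L_p$ if $H\in L_p$, $p<\infty$. We ask when this function converges
{\it at a given point} $t$, and when it converges {\it almost everywhere}. The
first question is that of the SLLN for \eqref{L} when all the weight sits at
one quantile.

Merely measurable kernels were treated for independent data by van Zwet
\cite{zwet}. Further strong laws for dependent data are in
\cite{aaronson, gilat, zahle}. The results known to us do not allow the
weights to concentrate at a discontinuity of $H$. The almost sure behavior of
the sample quantile itself is well understood \cite{august, feldman, zahle},
but its convergence passes to $h(X_{n:\lceil nt\rceil})$ through the
continuity of $h$. We are not aware of an earlier criterion for general
kernels, even for independent data.

We show that, for stationary data satisfying a weaker mixing condition than
that of \cite{bakl} and for $0<t<1$, one has $h(X_{n:\lceil nt\rceil})\to a$
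a.s. if and only if
$$
\int\limits_{\{x:\,|H(x)-a|>\varepsilon\}}\frac{dx}{(x-t)^2}<\infty
\quad\mbox{for every }\varepsilon>0.
$$
Informally, an observation at distance $r$ from $t$ on the uniform scale is
likely to become the sample quantile only if it arrives by a time of order
$r^{-2}$. The excursions of the quantile on the iterated logarithm scale leave
no trace in the test. From the test we derive the exact Sobolev regularity for
convergence almost everywhere, and the dimension of the exceptional set. We
also show that the logarithmic exponent in our mixing condition cannot be
improved for identically distributed sequences.

The main step is to decide which sets the sample quantile visits infinitely
often. The models for such a statement are Wiener's test for random walks
\cite{ito} and the Poisson structure of record values of independent data
\cite[Section~4.1]{resnick}. The latter gives the test $\int_Adx/x=\infty$ for
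the minimum of uniform variables.

\section{Notations and Results}
\subsection{Assumptions and notations}
The mixing coefficient $\varphi(n)$ is the supremum of $|\PP(B|A)-\PP(B)|$
over $k\ge1$, $A\in\sigma(X_i,\,i\le k)$ with $\PP(A)>0$, and
$B\in\sigma(X_i,\,i\ge k+n)$. Our condition on the dependence is
\begin{equation}\label{M}
\sum_{n\ge1}\varphi^\theta(2^n)<\infty\quad\mbox{for some }0<\theta<1.
\end{equation}
The assumption in \cite{bakl} is the case $\theta=1/2$.

Let $F^{-1}(x)=\inf\{y:F(y)\ge x\}$ and $H=h\circ F^{-1}$ on $(0,1)$. Take
independent uniform variables $V_n$, independent of the data, and put
$$
U_n=F(X_n-)+V_n\bigl(F(X_n)-F(X_n-)\bigr).
$$
Then $U_n$ is uniform on $(0,1)$ and $X_n=F^{-1}(U_n)$ a.s., so that
$h(X_{n:i})=H(U_{n:i})$. The sequence $\{U_n\}$ is stationary if $\{X_n\}$ is.
Integrating out the $V_n$ shows that its mixing coefficients are at most
$\varphi(n)$. We write $G_n^{-1}(t)=U_{n:\lceil nt\rceil}$, and $|A|$ for the
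Lebesgue measure of $A$.

Fix $0<t<1$. Call a Borel set $A\subset(0,1)$ {\it thin at} $t$ if
$$
\int\limits_A\frac{dx}{(x-t)^2}<\infty.
$$
With $O_k(t)=[t-2^{-k},t+2^{-k}]$, an equivalent condition is
\begin{equation}\label{series}
\sum_{k\ge1}4^k|A\cap O_k(t)|<\infty.
\end{equation}
A real number $a$ is the {\it thin limit} of $H$ at $t$ if the set
$\{|H-a|>\varepsilon\}$ is thin at $t$ for each $\varepsilon>0$. There is at
most one such $a$.

We say that the weights are {\it concentrated at} $t$ if, for some $K$,
$$
\sup_n\frac1n\sum_{i=1}^n|c_{ni}|<\infty,\qquad
c_{ni}=0\quad\mbox{for }|i-nt|>K\sqrt n.
$$
We put $\bar c_n=n^{-1}\sum_ic_{ni}$.

\subsection{SLLN at a fixed quantile}

\begin{theorem}
Let $\{X_n\}$ be identically distributed and satisfy \eqref{M}, and let
$0<t<1$.

{\rm (a)} If $H$ has the thin limit $a$ at $t$, then for every $K>0$
$$
\max_{|i-nt|\le K\sqrt n}|h(X_{n:i})-a|\to0\quad\mbox{a.s.}
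$$
In particular, $L_n-a\bar c_n\to0$ a.s. for all weights concentrated at $t$.

{\rm (b)} If $\{X_n\}$ is strictly stationary and $H$ has no thin limit at
$t$, then with probability one $h(X_{n:\lceil nt\rceil})$ has no finite limit.
\end{theorem}

Theorem~1 follows from a statement about the path of the sample quantile.

\begin{lemma}\label{visit}
Let $\{X_n\}$ be identically distributed and satisfy \eqref{M}, let $0<t<1$,
and let $A\subset(0,1)$ be a Borel set.

{\rm (a)} If $A$ is thin at $t$ and $K>0$, then a.s., for all large $n$, none
of the $U_{n:i}$ with $|i-nt|\le K\sqrt n$ belongs to $A$.

{\rm (b)} If $\{X_n\}$ is strictly stationary and $A$ is not thin at $t$, then
a.s. $G_n^{-1}(t)\in A$ for infinitely many $n$.
\end{lemma}

\textsc{Remark 1.}
The centering in \cite{bakl} is
$\mu_n=\sum_ic_{ni}\int_{(i-1)/n}^{i/n}H(x)\,dx$. A set that is thin at $t$
has measure $o(1/n)$ within distance $O(n^{-1/2})$ of $t$. So if $H$ in
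Theorem~1(a) is bounded, then $\mu_n-a\bar c_n\to0$, and the conclusion takes
the form $L_n-\mu_n\to0$ a.s.

\textsc{Remark 2.}
Stationarity cannot be omitted in (b), even for $1$-dependent data. Let the
$U_{2j-1}$ be independent, $U_{2j}=1-U_{2j-1}$ and $t=1/2$. Then
$|G_n^{-1}(t)-t|$ is the minimum of the variables $|U_{2j-1}-t|$,
$j\le\lceil n/2\rceil$. The expected number of their lower records in a set
$A'\subset(0,1/2)$ is $\int_{A'}dw/w$. Hence the set
$\bigcup_{j\ge2}[t+2^{-j},\,t+2^{-j}+4^{-j}]$ is visited only finitely often,
although it is not thin at $t$.

\subsection{Convergence almost everywhere}
For stationary sequences satisfying \eqref{M}, Theorem~1 and Fubini's theorem
show that $H\circ G_n^{-1}\to H$ almost everywhere with probability one
exactly when $H(t)$ is the thin limit of $H$ at almost every $t$. We now
determine how much smoothness guarantees this.

For $0<s<1$ and $1\le p<\infty$, the space $W^{s,p}$ consists of the Borel
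functions $H\in L_p(0,1)$ with
$$
\int\limits_0^1\int\limits_0^1\frac{|H(x)-H(y)|^p}{|x-y|^{1+sp}}\,dx\,dy<\infty.
$$
If $F$ is continuous, every such $H$ comes from a kernel, namely $h=H\circ F$.
Let $D(H)$ be the set of $t\in(0,1)$ at which $H$ has no thin limit.

\begin{theorem}
Let $\{X_n\}$ be identically distributed and satisfy \eqref{M}.

{\rm (a)} If $H\in W^{s,p}$ and $sp\ge1/2$, then with probability one
$$
H(G_n^{-1}(t))\to H(t)\quad\mbox{for almost all }t.
$$
If in addition $sp<1$, then $D(H)$ has zero $(2-2sp)$-dimensional Hausdorff
measure.

{\rm (b)} Let $\{X_n\}$ be strictly stationary and $sp<1$. There are a
nonnegative $H\in W^{s,p}$ and a set $E\subset D(H)$ such that, for each
$t\in E$,
$$
\limsup_{n\to\infty}H(G_n^{-1}(t))=\infty\quad\mbox{a.s.}
$$
Here $E=(0,1)$ if $sp<1/2$, and $E$ has Hausdorff dimension $2-2sp$ if
$sp\ge1/2$.
\end{theorem}

For $p=2$ the critical smoothness is thus $s=1/4$, and the endpoint is
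included. Continuity of all functions in $W^{s,2}$ would require $s>1/2$.

\subsection{The mixing rate}
Condition \eqref{M} holds if $\varphi(n)=O((\log n)^{-\alpha})$ with
$\alpha>1$. The next result shows that Theorem~1(a) is false for $\alpha=1$.
The sequences we construct are not stationary.

\begin{theorem}
Let $0<t<1$, and let $w_n\downarrow0$ satisfy $\sum_nw_{2^n}=\infty$. There
are uniformly distributed random variables $U_n$ with $\varphi(n)\le w_n$ for
all $n$, and a set $A$ thin at $t$, such that a.s. $G_n^{-1}(t)\in A$ for
infinitely many $n$.
\end{theorem}

\section{Proofs}
\subsection{Proof of Theorem 1}
We use three standard facts about $\varphi$-mixing. Let $f$ be a function of
$U_1,\dots,U_k$ and $g$ a function of $U_{k+n},U_{k+n+1},\dots$. First,
Ibragimov's inequality (see \cite[Section~1.2]{linlu}) states that
\begin{equation}\label{cov}
|\EE fg-\EE f\,\EE g|\le2\varphi^{1/r}(n)\|f\|_r\|g\|_{r/(r-1)},\qquad1<r<\infty.
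\end{equation}
Second, if $f$ and $g$ take finitely many values in arbitrary sets, then
summation over the values of $f$ gives, for every set $\Gamma$,
\begin{equation}\label{tv}
|\PP((f,g)\in\Gamma)-(\PP_f\otimes\PP_g)(\Gamma)|\le\varphi(n).
\end{equation}
Third, the tail $\sigma$-field is trivial, being independent of
$U_1,\dots,U_k$ for each $k$.

For an interval of integers $I$ and $0\le x\le1$ put
$$
S_I(x)=\sum_{i\in I}\bigl(\ind\{U_i\le x\}-x\bigr),\qquad S_n(x)=S_{(0,n]}(x).
$$
Let $S_I^*(x)$ be the maximum of $|S_{I'}(x)|$ over the initial segments $I'$
of $I$. Condition \eqref{M} is assumed throughout this subsection. Constants
$C$ may change from line to line. They never depend on $x$ or on the running
indices.

The next two lemmas use the doubling method of Ibragimov \cite{ibr}. For
$\theta=1/2$ the first one also follows from the inequalities of Shao
\cite{shao}.

\begin{lemma}\label{moment}
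For each $q\ge2$ there is a constant $C$ such that
$\|S^*_{(j,j+n]}(x)\|_q\le C\sqrt n$ for all $j\ge0$, $n\ge1$ and $x$.
\end{lemma}

\textsc{Proof} of Lemma~\ref{moment}.
Fix $x$ and omit it from the notation. Let $\gamma=5/4$ and
$$
a_q(k)=\sup_j\|S_{(j,j+2^k]}\|_q,\qquad
b_k=\max_{0\le l\le k}\gamma^{k-l}(1+a_2(l)).
$$
Then $b_k\ge1$ and $b_{k+1}\ge\gamma b_k$. For any integer $d\ge1$, shifting
the second half of the interval by $d$ gives
\begin{equation}\label{split}
S_{(j,j+2^{k+1}]}=S'+S''+R,\qquad|R|\le2d,
\end{equation}
where $S'=S_{(j,j+2^k]}$ and $S''=S_{(j+2^k+d,\,j+2^{k+1}+d]}$.

Let $q\ge4$ be even. Expand $(S'+S'')^q$ and apply \eqref{cov} with $r=q/l$ to
$(S')^l(S'')^{q-l}$, $1\le l\le q-1$. The product $\EE(S')^l\,\EE(S'')^{q-l}$
vanishes for $l=1$ and $l=q-1$, and is at most $a_{q-2}^q(k)$ otherwise. Hence
$$
\EE(S'+S'')^q\le\bigl(2+2^{q+1}\varphi^{1/q}(d)\bigr)a_q^q(k)+2^qa_{q-2}^q(k).
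$$
Since $2^{1/4}<6/5$, a large fixed $d$ gives
$a_q(k+1)\le\frac65a_q(k)+2a_{q-2}(k)+2d$. If $a_{q-2}(k)\le Cb_k$ for all
$k$, it follows that $a_q(k+1)/b_{k+1}\le\frac{24}{25}a_q(k)/b_k+C$. By
induction on $q$,
\begin{equation}\label{aq}
a_q(k)\le C_qb_k\quad\mbox{for every even }q.
\end{equation}

Now take $d=d_k=2^{\lfloor k/4\rfloor}$ in \eqref{split}. The numbers
$\varepsilon_k=\varphi^\theta(d_k)$ are summable. Choose an even $q$ with
$1-1/q\ge\theta$. By \eqref{cov} with $r=q/(q-1)\le2$ and by \eqref{aq},
\begin{equation}\label{cross}
|\EE S'S''|\le C\varepsilon_ka_2(k)b_k.
\end{equation}
Therefore $a_2(k+1)\le\sqrt2\,a_2(k)+C\varepsilon_kb_k+2d_k$. Put
$v_k=\max_{l\le k}2^{-l/2}(1+a_2(l))$. Then $1\le v_0\le2$ and
$b_k\le2^{k/2}v_k$, so
$$
v_{k+1}\le v_k\bigl(1+C\varepsilon_k+2^{1-k/4}\bigr).
$$
Thus $v_k$ is bounded, and \eqref{aq} gives $a_q(k)\le C2^{k/2}$.

Finally, an initial segment of $(j,j+2^k]$ is a union of dyadic subblocks, at
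most one of each length. There are $2^{k-l}$ subblocks of length $2^l$. For
even $q\ge4$ we get
$$
\|S^*_{(j,j+2^k]}\|_q\le\sum_{l=0}^k2^{(k-l)/q}a_q(l)\le C2^{k/2}.
$$
Other values of $n$ and $q$ follow by monotonicity.

\begin{lemma}\label{lower}
If $\{U_n\}$ is stationary and $0<t<1$, there is $c\in(0,1/2]$ such that
$\PP(S_N(t)\le-2c\sqrt N)\ge2c$ for all large $N=2^k$.
\end{lemma}

\textsc{Proof} of Lemma~\ref{lower}.
Keep the notation above with $x=t$, and put $\sigma_k=a_2(k)$. We first show
that $\sigma_k\to\infty$, by the eigenvalue argument known from the theory of
bounded remainder sets \cite{petersen}. Work on the sequence space with the
shift $\tau$, and let $\xi=\ind\{U_1\le t\}-t$. If $\sigma_k\not\to\infty$, a
subsequence of $S_N(t)$ converges weakly in $L_2$ to some $g$. We have
$S_N-S_N\circ\tau=\xi-\xi\circ\tau^N$, and $\xi\circ\tau^N\to0$ weakly by
\eqref{cov}. Hence $g-g\circ\tau=\xi$. The function $f=e^{2\pi\mathrm ig}$
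then satisfies $f=e^{-2\pi\mathrm it}f\circ\tau$. By iteration, $f$ agrees
a.s. with a tail measurable function, so it is a constant of modulus one. This
forces $e^{2\pi\mathrm it}=1$, a contradiction.

Use \eqref{split} with a large fixed $d$, and \eqref{cov} with $r=2$. This
gives $\sigma_{k+1}\ge1.3\,\sigma_k-2d$, so $\gamma^{-k}(1+\sigma_k)$ is
eventually nondecreasing. Consequently, $b_k\le C\sigma_k$ and
$\gamma^k\le C\sigma_k$ for large $k$. Now \eqref{split} with $d=d_k$ and
\eqref{cross} give, for large $k$,
$$
\sigma_{k+1}\ge\sqrt2\,\sigma_k\bigl(1-C\varepsilon_k-C2^{k/4}\gamma^{-k}\bigr).
$$
The subtracted terms are summable, so $\liminf2^{-k/2}\sigma_k>0$.

For large $N$ the variable $S=S_N(t)/\sqrt N$ therefore has mean zero, second
moment bounded below, and fourth moment bounded above. Since
$\EE S^2\le(\EE|S|)^{2/3}(\EE S^4)^{1/3}$, the mean $\EE|S|/2$ of its negative
part is bounded below. The Paley--Zygmund inequality for the negative part
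finishes the proof.

The next lemma says that the sample quantile cannot jump over a point that has
already been observed.

\begin{lemma}\label{jump}
Let $r_n$ be nondecreasing integers, $1\le r_n\le n$. Suppose that $i\le N$,
that $U_{N:r_N}>U_i$, and that $U_{n:r_n}\le U_i$ for some $n>N$. Then
$U_{n:r_n}=U_i$ for the first such $n$.
\end{lemma}

\textsc{Proof} of Lemma~\ref{jump}.
At most $r_{n-1}-1$ of the first $n-1$ observations are less than or equal to
$U_i$, and $U_i$ is one of them. So at most $r_{n-1}-1<r_n$ of the first $n$
observations are strictly less than $U_i$. Hence $U_{n:r_n}\ge U_i$.

\begin{lemma}\label{bc}
Let $E_m\subset B_m$ be events with $\sum\PP(B_m)=\infty$. Let $c>0$, and let
$e_m\ge0$ be summable. Suppose that
$$
\PP(E_m)\ge c\,\PP(B_m)-e_m,\qquad
\PP(B_l\cap B_m)\le\PP(B_l)\bigl(\PP(B_m)+e_m\bigr)\quad(l<m).
$$
Then $\PP(\limsup E_m)\ge c^2$.
\end{lemma}

\textsc{Proof} of Lemma~\ref{bc}.
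Put $\Sigma_n=\sum_{m\le n}\PP(B_m)$. Then
$$
\sum_{m\le n}\PP(E_m)\ge c\Sigma_n-O(1),\qquad
\sum_{l,m\le n}\PP(E_l\cap E_m)\le\Sigma_n^2+O(\Sigma_n).
$$
The first sum tends to infinity. By the Kochen--Stone theorem \cite{kochen},
$\PP(\limsup E_m)$ is then at least the upper limit of the square of the first
sum divided by the second.

\medskip
\textsc{Proof} of Lemma~\ref{visit}.
We must separate the rare event that an observation falls in $A$ from the
position of the quantile. For this we cut a dyadic time interval into a slowly
growing number of blocks.

Choose $\delta>0$ with $2\delta<1/\theta-1$, and then $q$ with
$\delta(q/2-2)>1$. In what follows $k$ is large, $N=2^k$, $M$ is the largest
power of two not exceeding $k^\delta$, and $\ell=N/M$. Since $\varphi$ is
nonincreasing, \eqref{M} implies $\varphi(2^n)\le Cn^{-1/\theta}$. Hence
\begin{equation}\label{err}
\sum_kM^2e_k<\infty,\qquad\mbox{where }e_k=\varphi(\ell)+M^{-q/2}.
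\end{equation}
Let $I_j=((j-1)\ell,j\ell]$. For $1\le j\le2M$, divide $(0,2N]$ into the part
$I_j^-$ to the left of $I_{j-1}$, the part $I_j^+$ to the right of $I_{j+1}$,
and the middle part $I_j^0$. The outer parts may be empty, and $I_j^0$ has at
most $3\ell$ elements.

Almost surely no observation equals $t$. The reflection $U\mapsto1-U$ replaces
$t$ by $1-t$ and the rank $i$ by $n+1-i$. So we may assume $A\subset(t,1)$,
provided that we prove (b) for $U_{n:r_n}$ with any nondecreasing integers
$r_n$ satisfying $nt\le r_n\le nt+1$.

(a) Let $W_k$ be the event that $U_{n:i}\in A$ for some $n\in(N,2N]$ and some
$i$ with $|i-nt|\le K\sqrt n$. We show that $\sum\PP(W_k)<\infty$. Fix a power
of two $\lambda_0\ge\max(1,4K)$, and let $\lambda\ge\lambda_0$ run over powers
of two. Put $x_\lambda=\min(1,t+\lambda N^{-1/2})$ and
$m_k(\lambda)=N|A\cap(t,x_{2\lambda}]|$. Summing over the $k$ with
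$2^k\le4\lambda^2(x-t)^{-2}$ under the integral sign, we get
\begin{equation}\label{mass}
\sum_km_k(\lambda)\le8\lambda^2\int\limits_A\frac{dx}{(x-t)^2}.
\end{equation}
Define the events
$$
B_j(\lambda)=\{U_l\in A\cap(t,x_{2\lambda}]\mbox{ for some }l\in I_j\},\qquad
B(\lambda)=\bigcup_{j=1}^{2M}B_j(\lambda),
$$
$$
\Xi(\lambda)=\{S^*_{(0,2N]}(x_\lambda)\ge\lambda\sqrt N/2\}.
$$
Note that $\sum_j\PP(B_j(\lambda))\le2m_k(\lambda)$.

Suppose $U_{n:i}>x_\lambda$ for some $n$ and $i$ as in the definition of
$W_k$. Then $x_\lambda<1$, and fewer than $i$ of the first $n$ observations
are at most $x_\lambda$. So
$$
S_n(x_\lambda)<K\sqrt n-n\lambda N^{-1/2}\le-\lambda\sqrt N/2,
$$
and $\Xi(\lambda)$ occurs. It follows that
\begin{equation}\label{cover}
W_k\subset B(\lambda_0)\cup\Xi(M)\cup
\bigcup_{\lambda_0\le\lambda<M}\bigl(B(\lambda)\cap\Xi(\lambda)\bigr).
\end{equation}

Fix $j$. On $\Xi(\lambda)$ we have $S_I^*(x_\lambda)\ge\lambda\sqrt N/6$ for
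at least one of $I=I_j^-,I_j^0,I_j^+$. By Lemma~\ref{moment}, this has
probability at most $CM^{-q/2}$ for $I_j^0$, and at most $C\lambda^{-q}$ for
$I_j^\pm$. The intervals $I_j^\pm$ are at distance at least $\ell$ from $I_j$.
Hence
$$
\PP(B_j(\lambda)\cap\Xi(\lambda))\le C\lambda^{-q}\PP(B_j(\lambda))+Ce_k.
$$
There are $2M$ values of $j$ and at most $M$ values of $\lambda$ in
\eqref{cover}. Also $\PP(\Xi(M))\le CM^{-q}$. Therefore
$$
\PP(W_k)\le2m_k(\lambda_0)+C\sum_\lambda\lambda^{-q}m_k(\lambda)+CM^2e_k.
$$
This is summable in $k$ by \eqref{err} and \eqref{mass}, since $q>2$. The
Borel--Cantelli lemma gives (a).

(b) Take $c$ from Lemma~\ref{lower}, and put $\eta=c^2/4$ and
$y_k=t+\eta N^{-1/2}$. Since $\EE|S_N(y_k)-S_N(t)|\le2\eta\sqrt N$, Markov's
inequality gives
\begin{equation}\label{dev}
\PP(S_N(y_k)\le-c\sqrt N)\ge c.
\end{equation}
As $A$ is not thin,
$$
\sum_{k\ge0}2^k|A\cap(t,y_k]|\ge\frac{\eta^2}2
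\int\limits_{A\cap(t,t+\eta]}\frac{dx}{(x-t)^2}=\infty.
$$
So there are Borel sets $A_k\subset A\cap(t,y_k]$ such that $m_k=N|A_k|\le1$
and $\sum m_k=\infty$. Let $k$ be so large that $M\ge4$. For the $M/4$ even
integers $j\in(M/2,M]$ put
$$
B_{kj}=\{U_l\in A_k\mbox{ for some }l\in I_j\},\qquad
E_{kj}=B_{kj}\cap\{S_N(y_k)\le-c\sqrt N/2\}.
$$
We order the pairs $(k,j)$ lexicographically and check the assumptions of
Lemma~\ref{bc}.

First, $\PP(B_{kj})\le\ell|A_k|\le1/4$. Fix $d$ with $\varphi(d)\le1/4$, and
take in $I_j$ a progression of step $d$ with at least $\ell/d$ terms. Given
that $U_l\in A_k$ for one of its terms $l$, the probability that this happens
for no later term is at least $1-1/4-\varphi(d)\ge1/2$. Decomposing according
to the last such term gives $\PP(B_{kj})\ge\ell|A_k|/(2d)$. Thus
$\sum_j\PP(B_{kj})\ge m_k/(8d)$, and $\sum_{k,j}\PP(B_{kj})=\infty$.

Second, each event $B$ that precedes $B_{kj}$ in our list depends only on the
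$U_l$ with $l\le(j-2)\ell$. So
$\PP(B\cap B_{kj})\le\PP(B)(\PP(B_{kj})+e_k)$.

Third, write $S_N(y_k)=Z^-+Z^0+Z^+$, where the three sums are taken over the
intersections of $(0,N]$ with $I_j^-$, $I_j^0$ and $I_j^+$. By
Lemma~\ref{moment}, $\PP(|Z^0|>c\sqrt N/4)\le Ce_k$. For the event
$\Gamma=\{Z^-+Z^+\le-3c\sqrt N/4\}$, this and \eqref{dev} give
$$
\PP(\Gamma)\ge c-Ce_k,\qquad\PP(E_{kj})\ge\PP(B_{kj}\cap\Gamma)-Ce_k.
$$
By \eqref{tv}, the law of $(Z^-,\ind_{B_{kj}},Z^+)$ differs on any set by at
most $2\varphi(\ell)$ from the product of its three marginals. Likewise the
law of $(Z^-,Z^+)$ differs by at most $\varphi(\ell)$ from the product of its
two marginals. So
$\PP(B_{kj}\cap\Gamma)\ge\PP(B_{kj})\PP(\Gamma)-3\varphi(\ell)$, and
$$
\PP(E_{kj})\ge c\,\PP(B_{kj})-Ce_k.
$$

The errors are summable over $(k,j)$ by \eqref{err}. By Lemma~\ref{bc},
infinitely many $E_{kj}$ occur with positive probability. Put
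$\zeta_k=S_N(y_k)/\sqrt N$ on $\bigcup_jB_{kj}$, and $\zeta_k=\infty$
elsewhere. The variable $\liminf\zeta_k$ is tail measurable, so
$\liminf\zeta_k\le-c/2$ a.s. In particular, a.s. $\zeta_k<-\eta$ for
infinitely many $k$.

For each such $k$, fewer than $Ny_k-\eta\sqrt N=Nt$ of the first $N$
observations are at most $y_k$. So $U_{N:r_N}>y_k$, while some $U_i$ with
$i\le N$ lies in $A\cap(t,y_k]$. On the other hand, Lemma~\ref{moment} with
$q=4$ gives $S_n(x)/n\to0$ a.s. for every $x$, whence $U_{n:r_n}\to t<U_i$. By
Lemma~\ref{jump}, $U_{n:r_n}=U_i\in A$ for some $n>N$. This proves
Lemma~\ref{visit}.

\medskip
Theorem~1(a) follows by applying Lemma~\ref{visit}(a) to the sets
$\{|H-a|>1/m\}$, $m\ge1$. For Theorem~1(b), consider the open intervals $R$
with rational ends for which $\{H\notin R\}$ is not thin at $t$. By
Lemma~\ref{visit}(b), a.s. the sequence $H(G_n^{-1}(t))$ lies outside each of
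them infinitely often. If $H$ has no thin limit at $t$, these intervals cover
the real line, so the sequence has no finite limit. Theorem~1 is proved.

\subsection{Proof of Theorem 2}
(a) At distance $r$ from $t$ we compare $H$ with its averages over intervals
of length about $r^2$. This is the geometry of the tangential approach regions
of Nagel, Rudin and Shapiro \cite{nrs}.

Since $W^{s,p}\subset W^{s',p}$ for $s'<s$, we may assume $1/2\le sp<1$. Put
$\beta=2-2sp\in(0,1]$. Let $H_j(x)$ be the average of $H$ over $O_j(x)$,
whenever this interval lies in $(0,1)$. Put
$$
\Delta_j(x)=2^j\int\limits_{O_{j-2}(x)\cap(0,1)}|H(x)-H(y)|^p\,dy,\qquad
\eta_j=2^{jsp}\int\limits_0^1\Delta_j(x)\,dx.
$$
The sum of $2^{j(1+sp)}$ over the $j$ with $2^{2-j}\ge|x-y|$ is at most
$C|x-y|^{-1-sp}$. Hence $\sum\eta_j<\infty$. By Jensen's inequality, for
$|x-x'|\le2^{-j}$,
\begin{equation}\label{jensen}
|H(x)-H_j(x)|^p\le\Delta_j(x),\qquad
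|H_{j+1}(x')-H_j(x)|^p\le2^j\!\!\int\limits_{O_{j+1}(x')}\!\!\Delta_j(y)\,dy.
\end{equation}
For $k$ so large that $O_{k-1}(t)\subset(0,1)$, and $k-1\le j\le2k$, put
$$
T_{kj}(t)=\Bigl(2^j\int\limits_{O_{k-1}(t)}\Delta_j(y)\,dy\Bigr)^{1/p},\qquad
T_k(t)=\sum_{j=k-1}^{2k}T_{kj}(t).
$$

We claim that $H$ has a thin limit at every $t$ for which
\begin{equation}\label{good}
\sum_kT_{k,k-1}(t)<\infty,\qquad\sum_kT_k^p(t)<\infty.
\end{equation}
Indeed, $|H_k(t)-H_{k-1}(t)|\le T_{k,k-1}(t)$ by \eqref{jensen}, so
$a=\lim H_k(t)$ exists. For $x\in O_k(t)$, \eqref{jensen} also gives
$$
|H_{2k}(x)-H_{k-1}(t)|\le|H_k(x)-H_{k-1}(t)|
+\sum_{j=k}^{2k-1}|H_{j+1}(x)-H_j(x)|\le T_k(t).
$$
Thus, given $\varepsilon>0$, we have $|H_{2k}-a|\le\varepsilon/2$ on $O_k(t)$
for large $k$. For these $k$, Markov's inequality yields
$$
4^k\bigl|\{|H-a|>\varepsilon\}\cap O_k(t)\bigr|
\le(2/\varepsilon)^p4^k\int\limits_{O_k(t)}\Delta_{2k}(y)\,dy
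\le(2/\varepsilon)^pT_k^p(t).
$$
So \eqref{series} holds for $\{|H-a|>\varepsilon\}$, and the claim follows.

Suppose that the Borel set where \eqref{good} fails has positive
$\beta$-dimensional Hausdorff measure. By Frostman's lemma
\cite[Theorem~8.8]{mattila}, some compact subset of it carries a nonzero
finite measure $\nu$ with $\nu([x-r,x+r])\le r^\beta$ for all $x$ and $r>0$.
Since $1-sp=\beta/2$, Fubini's theorem gives, for large $k$,
$$
\int T_{kj}^p\,d\nu\le C2^j2^{-k\beta}2^{-jsp}\eta_j=C2^{-(2k-j)\beta/2}\eta_j.
$$
In particular, $\|T_{k,k-1}\|_{L_p(\nu)}$ decays geometrically. Moreover,
$$
\|T_k\|_{L_p(\nu)}\le C\sum_{j=k-1}^{2k}2^{-(2k-j)\beta/(2p)}\eta_j^{1/p},
$$
so Young's convolution inequality gives
$\sum_k\int T_k^p\,d\nu\le C\sum_j\eta_j<\infty$. Hence \eqref{good} holds
$\nu$-almost everywhere, a contradiction.

Thus \eqref{good} holds outside a set of zero $\beta$-dimensional measure, and
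this set contains $D(H)$. Since $\beta\le1$, it has Lebesgue measure zero. By
Lebesgue's differentiation theorem, the thin limit $\lim H_k(t)$ equals $H(t)$
for almost all $t$. Theorem~1(a), applied to $\{U_n\}$ and the kernel $H$, and
Fubini's theorem now give the convergence almost everywhere.

(b) Let $0<\beta\le1$ and $\beta<2-2sp$. Take a compact set $Q\subset[0,1]$ of
Hausdorff dimension $\beta$ that meets at most $C2^{j\beta}$ closed dyadic
subintervals of $[0,1]$ of length $2^{-j}$, for every $j$. We use $Q=[0,1]$ if
$\beta=1$, and a self-similar Cantor set otherwise. In each of these dyadic
intervals choose an open subinterval of length $4^{-j}$, and let $A_j$ be the
union of the chosen subintervals.

Since $sp<1$, the indicator of an interval $I$ satisfies
$\|\ind_I\|^p_{W^{s,p}}\le C|I|^{1-sp}$. The left side is subadditive under
unions of sets, so
$$
\|\ind_{A_j}\|^p_{W^{s,p}}\le C2^{-j(2-2sp-\beta)}.
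$$
Therefore $H^{(\beta)}=\sum_jj\ind_{A_j}$ belongs to $W^{s,p}$. We set it
equal to zero on the null set where the series diverges. For
$t\in Q\cap(0,1)$ we have $4^j|A_j\cap O_j(t)|\ge1$ for all $j$. So none of
the sets $\{H^{(\beta)}>m\}$, $m\ge1$, is thin at $t$. Hence
$t\in D(H^{(\beta)})$, and by Lemma~\ref{visit}(b),
$\limsup H^{(\beta)}(G_n^{-1}(t))=\infty$ a.s.

If $sp<1/2$, take $\beta=1$. Otherwise take $\beta_m\uparrow2-2sp$, let $H$ be
the sum of the $H^{(\beta_m)}$ with sufficiently small positive coefficients,
and let $E$ be the union of the corresponding sets $Q\cap(0,1)$. Theorem~2 is
proved.

\subsection{Proof of Theorem 3}
We modify independent uniform variables $V_1,V_2,\dots$ so that, during
certain periods, an observation can fall in a given part of $A$ only after a
large deviation. In this subsection $S_I(x)$ denotes the sums built from the
$V_i$. Put $N=4^k$ and $p_k=\min(1,w_{4N})$. Since $w_n$ is monotone,
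$\sum p_k=\infty$.

{\it Construction.} For an integer $\lambda\ge1$ and large $k$ define
$$
y_k=t+2\lambda N^{-1/2},\qquad J_k=\bigl(y_k-p_k/(2N),\,y_k\bigr],
$$
$$
\Xi_k=\{S_{(N,2N]}(y_k)\le-12\lambda\sqrt N\},\qquad\pi_k=\PP(\Xi_k).
$$
For fixed $\lambda$, the interval $J_k$ lies to the right of
$t+\lambda N^{-1/2}=y_{k+1}$, and $\pi_k$ has a limit in $(0,1)$ by the
central limit theorem. So for $\lambda=1,2,\dots$ in turn we can choose a
finite set $\mathcal K_\lambda$ of integers, beyond those already chosen, with
$$
1\le\sum_{k\in\mathcal K_\lambda}\pi_kp_k\le2.
$$
From now on $k$ runs over $\bigcup\mathcal K_\lambda$, and each $k$ is used
with its own $\lambda$. By taking the sets $\mathcal K_\lambda$ far enough
out, we ensure that $0<\pi_k<1$ and that the $J_k$ are disjoint subintervals
of $(t,1)$.

Let $A_k$ be the left subinterval of $J_k$, closed on the right, of length
$\pi_k|J_k|$. The set $A=\bigcup A_k$ is thin at $t$, because
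$$
\int\limits_A\frac{dx}{(x-t)^2}\le\sum_\lambda\sum_{k\in\mathcal K_\lambda}
\frac{\pi_kp_k}{2\lambda^2}\le\sum_\lambda\frac1{\lambda^2}.
$$
If $i\in(2N,4N]$ and $V_i\in J_k$, let $U_i$ be the image of $V_i$ under the
increasing affine map of $J_k$ onto $A_k$ when $\Xi_k$ occurs, and onto
$J_k\setminus A_k$ when it does not. In all other cases let $U_i=V_i$. Since
$\Xi_k$ is independent of $V_i$ for $i>2N$, each $U_i$ is uniform.

{\it Mixing.} Fix $m$ and $n$. The variables $U_1,\dots,U_m$ are functions of
$V_1,\dots,V_m$. A variable $U_i$ with $i\ge m+n$ is a function of
$\{V_l,\,l>m\}$, unless $i\in(2N,4N]$ for a $k$ with $N<m$ and $m+n\le4N$.
There is at most one such $k$, and if there is none, the past and the future
are independent. Otherwise let $W$ be the event that $V_i\in J_k$ for some
$i\in(\max(2N,m),4N]$. Then $\PP(W)\le p_k\le w_n$. For
$B\in\sigma(U_i,\,i\ge m+n)$, both $W$ and $B\setminus W$ belong to
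$\sigma(V_l,\,l>m)$. So the probability of $B$, conditioned on any event in
$\sigma(U_1,\dots,U_m)$, lies between $\PP(B\setminus W)$ and
$\PP(B\setminus W)+\PP(W)$. Thus $\varphi(n)\le w_n$.

{\it Visits.} The events
$$
B_k=\Xi_k\cap\{V_i\in J_k\mbox{ for some }i\in(2N,4N]\}
$$
are independent, and $\PP(B_k)\ge\pi_k(1-e^{-p_k})\ge\pi_kp_k/2$. Hence
$\sum\PP(B_k)=\infty$. Put $Z_k=S_{(0,N]}(y_k)+S_{(2N,4N]}(y_k)$. Condition on
$B_k$ and on the first $i\in(2N,4N]$ with $V_i\in J_k$. The other indicators
in $Z_k$ are then independent, with means at most $y_k$. So $Z_k$ has
conditional mean at most $1$ and conditional variance at most $3N/4$. By
Chebyshev's inequality, $\PP(Z_k\le3\sqrt N\mid B_k)\ge1/2$.

Put $\zeta_k=Z_k/\sqrt N$ on $B_k$, and $\zeta_k=\infty$ elsewhere.
Lemma~\ref{bc} and Kolmogorov's zero--one law give $\liminf\zeta_k\le3$ a.s.
So a.s. there are infinitely many $k$ for which $B_k$ occurs and
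$Z_k<4\sqrt N$. The modification moves points only within the disjoint
intervals $J_l$, so $U_i\le y_k$ if and only if $V_i\le y_k$. For such $k$,
the number of $i\le4N$ with $U_i\le y_k$ is therefore less than
$$
4Nt+8\lambda\sqrt N-12\lambda\sqrt N+4\sqrt N\le4Nt.
$$
Thus $G_{4N}^{-1}(t)>y_k$, while some $U_i$ with $i\le4N$ lies in
$A_k\subset(t,y_k]$.

Each $x$ belongs to at most one $J_k$, so $\ind\{U_i\le x\}=\ind\{V_i\le x\}$
for all large $i$. Hence $G_n^{-1}(t)\to t$ a.s. By Lemma~\ref{jump},
$G_n^{-1}(t)\in A_k$ for some $n>4N$. This happens for infinitely many $k$,
and Theorem~3 is proved.

\end{document}
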